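\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\DeclareMathOperator{\tr}{tr}
\newcommand{\E}{\mathbb{E}}
\newcommand{\N}{\mathcal{N}}

\begin{document}

\title{A Sharp Threshold for Approaching the Individual-Rate Outer Bound of the Thermal-Noise Lossy Bosonic Multiple Access Channel}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The bosonic multiple access channel (MAC) models two transmitters, Alice and Bob, whose fields are mixed before they reach a receiver. Whether non-Gaussian states can reach the outer bound on their individual rates has been an open problem. We settle it for the thermal-noise lossy MAC. Let $\mu$ be Bob's power coupling to the receiver. Let $N_1$ and $N_0$ be the mean photon numbers of the mode that is mixed with his, with and without Alice's signal. Her rate is at most $g(N_1)-g(N_0)$, where $g$ is the entropy of a thermal state. This equals the known bound for a lone beamsplitter and tightens it when there is further loss. We prove that Alice's capacity converges to this value as Bob's photon budget grows \emph{if and only if} $g(N_1)\le\log[\mu/(1-\mu)]$. The converse covers all codewords, including those entangled across channel uses. If Bob uses Gaussian codewords, the rate stays bounded away from this value at every power. Hence Gaussian encodings do not in general achieve the capacity region, and the factor they lose is unbounded over channels and powers. We do not determine the capacity above the threshold.
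\end{abstract}

\section{Introduction}

Transmitters that share an optical or microwave receiver are described quantum-mechanically by the bosonic multiple access channel (MAC). Its sum capacity is known and is achieved by coherent states \cite{yen,shi}. Its individual capacities are not known. Yen and Shapiro \cite{yen} showed for the pure-loss MAC that squeezing raises one user's rate, and bounded that rate by letting the receiver undo the beamsplitter. The ratio of their two bounds tends to one at large photon numbers. They noted that the capacity region may require non-Gaussian states. The outer bound was extended to thermal noise in \cite{shi,ab}, and Anderson and Bash \cite{ab} left open whether non-Gaussian states can reach it.

With one sender, Gaussian encodings achieve the classical capacity of every single-mode Gaussian channel \cite{ghg,alg}. With two, each sender controls the other's environment. This is the setting of passive environment assistance, where the classical capacity is known as a multi-letter formula \cite{kmwy,omw}. Fock and grid states in the environment enable \emph{quantum} communication at arbitrarily low transmissivity \cite{lpgh,mlg,wj}. Two-mode squeezing helps further when the receiver has separate access to the idler \cite{czekaj,transduction}. None of these results gives the unassisted classical capacity under a photon-number constraint.

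We first tighten the outer bound, and then show that Alice's capacity approaches it, as Bob's power grows, exactly when one explicit inequality holds (Theorem~\ref{thm:main}). For a lone beamsplitter that transmits a fraction $\eta_1$ of Alice's power, the statement reads
\begin{equation}
\lim_{\bar n_B\to\infty}C_A(\bar n_A,\bar n_B)=g(\bar n_A)
\quad\Longleftrightarrow\quad
g(\bar n_A)\le\log\frac{1-\eta_1}{\eta_1}. \label{eq:pure}
\end{equation}
Below this threshold Alice communicates as if the beamsplitter were absent, and she needs only coherent states. Bob sends a random non-Gaussian state that is entangled across channel uses. Gaussian states at Bob fall short at every power. To our knowledge, this is the first proof that Gaussian encodings are suboptimal for unassisted classical communication over this MAC.

The achievability proof adapts the random-measurement method of \cite{svw,how}; related rate expressions occur for finite-dimensional quantum MACs \cite{yhd}. The converse is the main technical contribution. It shows that any code near the bound makes the beamsplitter's unobserved port insensitive to displacements of the input, which is impossible above the threshold.

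Section~\ref{sec:prelim} gives the model and the tools. Section~\ref{sec:main} proves the threshold and derives its consequences for Gaussian inputs and for low photon numbers. Section~\ref{sec:disc} lists what remains open.

\section{Preliminaries}\label{sec:prelim}

\subsection{Thermal-Noise Bosonic MAC}

As in \cite{ab}, the receiver Charlie observes
\begin{equation}
\hat c=\sqrt{\eta_1\eta_2}\,\hat a+\sqrt{(1-\eta_1)\eta_2}\,\hat b+\sqrt{1-\eta_2}\,\hat e ,
\end{equation}
where $\hat a$ and $\hat b$ belong to Alice and Bob, and $\hat e$ is thermal with mean photon number $\bar n_T\ge0$. We assume $0<\eta_1<1$ and $0<\eta_2\le1$. Put
\[
\mu=(1-\eta_1)\eta_2,\qquad \lambda=1-\mu,\qquad \kappa=\eta_1\eta_2/\lambda .
\]
The same channel results if Alice's mode meets the environment first:
\begin{equation}
\hat d=\sqrt\kappa\,\hat a+\sqrt{1-\kappa}\,\hat e,\qquad
\hat c=\sqrt\lambda\,\hat d+\sqrt\mu\,\hat b,\qquad
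\hat f=\sqrt\lambda\,\hat b-\sqrt\mu\,\hat d . \label{eq:model}
\end{equation}
Here $\hat f$ is the unobserved port. We write $B,C,D,F$ for blocks of $n$ such modes.

Each sender encodes an independent uniform message in an arbitrary $n$-mode state. The mean photon numbers, averaged over messages, are at most $n\bar n_A$ and $n\bar n_B$, with $\bar n_A>0$. There is no shared entanglement or feedback. Charlie may use any measurement, and his average error probability must vanish.

Let $C_A(\bar n_A,\bar n_B)$ be the largest rate for Alice in the capacity region. It is nondecreasing in $\bar n_B$, and we call its limit $C_A^\infty$. Let $C_A^{\rm G}$ be the same limit when Bob's codewords are restricted to mixtures of $n$-mode Gaussian states; Alice and Charlie remain unrestricted. With natural logarithms and $g(x)=(1+x)\log(1+x)-x\log x$, define
\begin{equation}
N_0=(1-\kappa)\bar n_T,\qquad N_1=\kappa\bar n_A+N_0,\qquad
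R^*=g(N_1)-g(N_0),\qquad \Theta=\log\frac\mu\lambda .
\end{equation}

\subsection{Entropies and Displacements}

Quadratures satisfy $[q_j,p_j]=i$, and all states below have finite mean photon number. The $n$-mode thermal state with $N$ photons per mode is $\tau_N$. For a list $\mathcal R$ of quadratures, let
\[
\N_t^{\mathcal R}\omega=\E\,\omega^z,\qquad
\omega^z=e^{-i\sum_r z_r r}\,\omega\, e^{i\sum_r z_r r},
\]
where the $z_r$, $r\in\mathcal R$, are independent centered Gaussians of variance $t$. We omit $\mathcal R$ when it consists of all the $q_j$ and $p_j$. Then $\N_t$ adds $t$ photons per mode. The channel from Alice to $D$ is pure loss of transmissivity $\kappa$ followed by $\N_{N_0}$. We use three known facts.
\begin{itemize}
\item[(F1)] $S(\omega)\le ng(N)$ if $\omega$ has mean photon number at most $nN$. Also, $S(\N_N\omega)\ge ng(N)$ for every $n$-mode state $\omega$ \cite{ghg}.
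\item[(F2)] A quantum-limited attenuator or amplifier of power gain $\gamma$, applied to $n$ modes, changes the entropy by at least $n\log\gamma$ \cite{gain}.
\item[(F3)] The Holevo information of an ensemble that meets the mean photon-number constraint is an achievable rate \cite{holevo}.
\end{itemize}

Fix a pure state $\sigma$ of $B$. It induces complementary channels $\Phi:D\to C$ and $\Psi:D\to F$, so $S(\Phi\psi)=S(\Psi\psi)$ for pure $\psi$. Both channels turn input displacements into output displacements. Suppose that $\omega=\E\,\omega_Y$, and that $\omega'$ is the average obtained after displacing each $\omega_Y$ by an amount depending on $Y$. Concavity gives $\E S(\Phi\omega_Y)\le S(\Phi\omega')$, and data processing for the Holevo information then gives
\begin{equation}
S(\Phi\omega)\le S(\Phi\omega')+S(\omega)-\E S(\omega_Y). \label{eq:ff}
\end{equation}
The same holds for $\Psi$. In particular, random displacements never lower these output entropies.

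\subsection{Quantum Fisher Informations}

Let $\omega$ have eigenvalues $\pi_a$, and let a quadrature $r$ have entries $r_{ab}$ in the eigenbasis. For $0<u<1$ define
\begin{equation}
h_u(\omega,r)=u(1-u)\sum_{a,b}|r_{ab}|^2\frac{(\pi_a-\pi_b)^2}{(1-u)\pi_a+u\pi_b},
\end{equation}
omitting terms with $\pi_a=\pi_b=0$. These are the extreme monotone metrics \cite{lr}, rescaled. If $\Omega$ purifies $\omega$, optimizing one matrix entry at a time in the Schmidt basis gives
\begin{align}
h_u(\omega,r)&=\sup_L\Big\{2\operatorname{Re}\langle(L-L^\dagger)\Omega,r\Omega\rangle
-\frac{\|L\Omega\|^2}{1-u}-\frac{\|L^\dagger\Omega\|^2}{u}\Big\} \label{eq:sup}\\
&=\inf_O\big\{(1-u)\|(r-O)\Omega\|^2+u\|(r-O^\dagger)\Omega\|^2\big\}. \label{eq:inf}
\end{align}
Here $L$ is bounded and acts on the system, while $O$ is bounded and acts on the purifying system. At $u=\frac12$ one may take $L$ anti-Hermitian and $O$ Hermitian, and \eqref{eq:inf} is the purification formula of \cite{escher}. It follows that $h_u$ is convex in $\omega$ and invariant under displacements, and that
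\[
h_u=h_{1-u}\le h_{1/2}\le\tr\omega r^2 .
\]

The linear term of \eqref{eq:sup} equals $2\operatorname{Re}\tr(L^\dagger[r,\omega])$. For $r\in\mathcal R$, Gaussian integration by parts gives $-i[r,\N_t^{\mathcal R}\omega]=\E[z_r\omega^z]/t$. For the state $\N_t^{\mathcal R}\omega$, the linear term is therefore at most $u(1-u)/t+\E|\tr\omega^zL|^2/[u(1-u)]$. The second summand is at most the sum of the two subtracted terms in \eqref{eq:sup}, so
\begin{equation}
h_u(\N_t^{\mathcal R}\omega,r)\le u(1-u)/t . \label{eq:cl}
\end{equation}
We use the quantum de Bruijn identity \cite{ks} in the form
\begin{equation}
S(\N_T^{\mathcal R}\omega)-S(\omega)=\frac12\int_0^T\!\!\int_0^1\sum_{r\in\mathcal R}
h_u(\N_t^{\mathcal R}\omega,r)\,\frac{du\,dt}{u(1-u)} . \label{eq:db}
\end{equation}
Appendix~\ref{app:db} proves it under our finite-energy assumption.

A quadrature of $D$ splits as $r=\sqrt\lambda\,r_C-\sqrt\mu\,r_F$. For a state $\rho$ of $D$ put
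\[
h_u^D=h_u(\rho,r),\qquad h_u^C=h_u(\Phi\rho,\sqrt\lambda\,r_C),\qquad h_u^F=h_u(\Psi\rho,-\sqrt\mu\,r_F).
\]
The linear term of \eqref{eq:sup} is unchanged if we add to $r$ a Hermitian operator on a system where $L$ does not act. All three quantities are thus given by \eqref{eq:sup} with the same $r$ and the same purification $\Omega$ of $\rho\otimes\sigma$, with $L$ acting on $CF$, $C$ and $F$, respectively. Hence $h_u^C,h_u^F\le h_u^D$. By convexity, none of the three increases when $\rho$ is randomly displaced. Identity \eqref{eq:db} holds for $S(\Phi\rho)$ and $S(\Psi\rho)$ with $h_u^C$ and $h_u^F$ in place of $h_u$.

\section{Individual-Rate Capacity of the Thermal-Noise Lossy Bosonic MAC}\label{sec:main}

\subsection{The Outer Bound and the Threshold}

Let $X$ label Alice's ensemble. For every state of Bob, \eqref{eq:model} and (F1) give
\begin{equation}
I(X;C)\le I(X;D)\le nR^* . \label{eq:outer}
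\end{equation}
Fano's inequality, with Bob's message revealed to Charlie, yields $C_A^\infty\le R^*$. The bound of \cite{shi,ab} is
\[
R_{\rm ubA}=g\big(\eta_2\bar n_A+(1-\eta_2)\bar n_T\big)-g\big((1-\eta_2)\bar n_T\big),
\]
which is $R^*$ with $\eta_2$ in place of $\kappa$. The two agree when $\eta_2=1$. When $\eta_2<1$ we have $\kappa<\eta_2$, so $R^*<R_{\rm ubA}$.

\begin{theorem}\label{thm:main}
Fix $\eta_1,\eta_2,\bar n_T$ and $\bar n_A$ as above.
\begin{enumerate}
\item[(i)] As $\bar n_B\to\infty$, \ $C_A(\bar n_A,\bar n_B)\ge\min\{g(N_1),\Theta\}-g(N_0)-O(1/\bar n_B)$.
\item[(ii)] $C_A^\infty=R^*$ if and only if $g(N_1)\le\Theta$.
\item[(iii)] $C_A^{\rm G}<R^*$, and $C_A(\bar n_A,\bar n_B)<R^*$ for every finite $\bar n_B$.
\end{enumerate}
\end{theorem}

Thus $R_{\rm ubA}$ itself can be approached exactly when $\eta_2=1$ and the inequality in \eqref{eq:pure} holds. Whenever $g(N_1)\le\Theta$, non-Gaussian inputs beat all Gaussian encodings at every sufficiently large finite $\bar n_B$. The symmetric statements hold for Bob's rate.

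\subsection{Achievability}

If Bob sent half of a strongly two-mode squeezed vacuum and Charlie held the idler, Charlie could cancel Bob's field and recover $D$ \cite{transduction}. Charlie has no idler here. Instead, we project the idler onto a random vector and let Bob send the resulting state.

\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}(i)]
Let $B'B$ be a two-mode squeezed vacuum with $M$ photons per mode, and let $\hat d$ be thermal with $N$ photons. One use of the beamsplitter produces a pure state $\Omega_N$ on $B'CW$, where $W$ consists of $\hat f$ and the purification of $\hat d$. Its marginal entropies are
\[
s_C(N)=g(\lambda N+\mu M),\qquad s_W(N)=S(B'C)=g(\nu_+)+g(\nu_-),
\]
where the symplectic eigenvalues of $B'C$ give
\[
2\nu_\pm=\sqrt{\lambda^2M^2+2\lambda M[(1+\mu)N+1]+(\lambda N+1)^2}\pm\lambda(M-N)-1 .
\]
We have $\nu_+=\lambda M+O(1)$ and $\nu_-=N+O(1/M)$, with $\nu_-=0$ if $N=0$. Hence
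\begin{equation}
s_C(N)=\log(e\mu M)+O(1/M),\qquad s_W(N)=g(N)+\log(e\lambda M)+O(1/M). \label{eq:asym}
\end{equation}

Put $s=\min\{s_C(N_1),s_W(N_1)\}$, fix $0<\epsilon<s/2$, and let $\Omega=\Omega_{N_1}^{\otimes n}$. Let $P_{B'}$ project onto at most $n(M+1)$ photons, and let $k$ be its rank. Let $P_C$ and $P_W$ project onto the eigenvalues of $\Omega_C$ and $\Omega_W$ that are at most $e^{-n(s-\epsilon)}$. By the law of large numbers, $\Omega'=P_{B'}P_CP_W\Omega$ satisfies $\|\Omega-\Omega'\|\to0$. The marginals of $\Omega'$ on $C$ and $W$ have eigenvalues at most $e^{-n(s-\epsilon)}$.

Draw a unit vector $v$ uniformly from the range of $P_{B'}$. Set
\[
\phi_v=\sqrt k\,\langle v|\Omega\rangle,\qquad \phi_v'=\sqrt k\,\langle v|\Omega'\rangle,\qquad w_v=\|\phi_v\|^2 .
\]
Projecting $B'$ onto $v$ leaves $B$ in a pure state $\sigma_v$ with at most $n(M+1)$ photons. If $\Phi_v$ is the induced channel, the marginal of $\phi_v$ on $C$ is $w_v\Phi_v\tau_{N_1}$. Moreover, $\E w_v\le1$, $\E w_v\to1$ and $\E\|\phi_v-\phi_v'\|^2\to0$. The formula $\E|v\rangle\langle v|^{\otimes2}=(I+\mathrm{SWAP})/[k(k+1)]$ gives
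\[
\E\tr(\phi'_{v,C})^2\le\tr(\Omega_C')^2+\tr(\Omega_W')^2\le2e^{-n(s-\epsilon)} .
\]
Let $Q_v$ project onto the eigenvalues of $\Phi_v\tau_{N_1}$ above $e^{-n(s-2\epsilon)}$. Its rank is at most $e^{n(s-2\epsilon)}$. By Cauchy--Schwarz, $\E\|Q_v\phi_v'\|^2\le(2e^{-n\epsilon})^{1/2}$, so $\E\|Q_v\phi_v\|^2\to0$. Therefore
\[
\E\,w_vS(\Phi_v\tau_{N_1})\ge n(s-2\epsilon)(1-o(1)).
\]

Apply the same projections to $\Omega_{N_0}^{\otimes n}$. The weights $w_v$ and the states $\sigma_v$ are unchanged. The conditional states on $CW$ are pure, so concavity of the entropy on $W$ gives $\E\,w_vS(\Phi_v\tau_{N_0})\le ns_W(N_0)$. For large $n$, some $v$ therefore satisfies
\[
S(\Phi_v\tau_{N_1})-S(\Phi_v\tau_{N_0})\ge n\big(s-s_W(N_0)-3\epsilon\big).
\]
The left side is the Holevo information when Alice sends Gaussian-distributed coherent states of power $\bar n_A$. Let Bob send $\sigma_v$ in every block, with $M=\bar n_B-1$. Now apply (F3) and \eqref{eq:asym}, and let $\epsilon\to0$.
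\end{IEEEproof}

Bob can send data at the same time. Let him displace $\sigma_v$ by Gaussian amplitudes of power $P=\bar n_B-M-1$, with $M$ now fixed. Winter's theorem \cite{winter}, as extended in \cite{yen}, preserves Alice's rate. By (F1), it gives Bob a rate of at least $g(\mu P)-g(\lambda N_1+\mu(M+1))=\log\bar n_B-O(1)$.

\subsection{Converse}

We begin with two inequalities. The first says that what Charlie learns about a displacement, as measured by $h_u$ with small $u$, is denied to the unobserved port.

\begin{lemma}\label{lem:mono}
For every state of $D$, every quadrature $r$ and every $0<u<\frac12$,
\[
h_u^C+(1-2u)^2h_{1/2}^F\le h_{1/2}^D .
\]
\end{lemma}
\begin{IEEEproof}
Let $O$ be Hermitian on the purifying system, and put $\xi=(r-O)\Omega$. We may replace $r\Omega$ by $\xi$ in \eqref{eq:sup}. Take $L$ on $C$, and let $J$ be the value of the braces in \eqref{eq:sup}. With $e_1=L\Omega-(1-u)\xi$ and $e_2=L^\dagger\Omega+u\xi$, completing the squares gives
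\[
\|\xi\|^2-J=\frac{\|e_1\|^2}{1-u}+\frac{\|e_2\|^2}{u}\ge(\|e_1\|+\|e_2\|)^2 .
\]
A bounded Hermitian $H$ on $F$ commutes with $L$, so $\langle H\Omega,L\Omega\rangle=\langle L^\dagger\Omega,H\Omega\rangle$. Taking imaginary parts gives
\[
(1-2u)\,|\operatorname{Im}\langle H\Omega,\xi\rangle|\le\|H\Omega\|\,(\|e_1\|+\|e_2\|).
\]
By \eqref{eq:sup}, $h^F_{1/2}=\sup_H\{4|\operatorname{Im}\langle H\Omega,\xi\rangle|-4\|H\Omega\|^2\}$. Hence $(1-2u)^2h_{1/2}^F\le\|\xi\|^2-J$. Optimize over $L$ and $O$, using \eqref{eq:inf}.
\end{IEEEproof}

The second inequality reverses $h_u\le h_{1/2}$ at the price of more noise. Let $\mathcal Q=(q_1,\dots,q_n)$.

\begin{lemma}\label{lem:copies}
For a pure state $\psi$, an integer $K\ge1$, $t>0$ and $0<u\le\frac12$,
\[
h_{1/2}(\N^{\mathcal Q}_{Kt}\psi,q_j)\le\Big(1+\frac1{2uK}\Big)h_u(\N_t^{\mathcal Q}\psi,q_j).
\]
\end{lemma}
\begin{IEEEproof}
The state $\N_t^{\mathcal Q}\psi$ is purified by $\Omega=\int\psi(q)|q\rangle|\chi_q\rangle\,dq$, where $\langle\chi_q|\chi_{q'}\rangle=e^{-t|q-q'|^2/2}$. Replacing $\chi_q$ by $\chi_q^{\otimes K}$ purifies $\N^{\mathcal Q}_{Kt}\psi$.

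Let $O$ give the value $J$ in \eqref{eq:inf}, and regard $H=(O+O^\dagger)/2$ as an estimator of $q_j$ in the state $\chi_q$. Average over $|\psi(q)|^2$. The mean squared bias is at most each of $\|(q_j-O)\Omega\|^2$ and $\|(q_j-O^\dagger)\Omega\|^2$, and hence at most $J$. The mean variance is at most $\|(q_j-H)\Omega\|^2\le J/(2u)$. Averaging $H$ over the $K$ copies keeps the bias and divides the variance by $K$. Use this average in \eqref{eq:inf} at $u=\frac12$.
\end{IEEEproof}

We now consider sequences of schemes in which $n$, $\sigma$ and the ensemble all vary. The energy of $\sigma$ may grow arbitrarily fast. We write $o(n)$ for a quantity whose ratio to $n$ tends to zero along the sequence.

\begin{lemma}\label{lem:blind}
Fix $N>0$. Suppose that ensembles of pure states $\psi_X$ on $D$, with mean photon number at most $nN$, have $I(X;C)=ng(N)-o(n)$. Then for every fixed $M>0$,
\begin{equation}
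\E\big[S(\Psi\N_M\psi_X)-S(\Psi\psi_X)\big]=o(n). \label{eq:blind}
\end{equation}
\end{lemma}
\begin{IEEEproof}
Write $I(X;C)=n(g(N)-\delta)$ and $\rho=\E\psi_X$. Then $ng(N)-n\delta\le S(\rho)\le ng(N)$. The function $G(\omega)=S(\Phi\omega)-S(\omega)$ is convex by data processing, and
\[
\E G(\psi_X)-G(\rho)=S(\rho)-I(X;C)\le n\delta .
\]
The noise $\N_T^{\mathcal Q}$ adds $T/2$ photons per mode and does not lower $S(\Phi\rho)$. With $\beta=g'(N)$, convexity and (F1) give
\begin{equation}
\E\big[G(\psi_X)-G(\N_T^{\mathcal Q}\psi_X)\big]\le n\delta+S(\N_T^{\mathcal Q}\rho)-S(\rho)\le n(\beta T/2+2\delta). \label{eq:budget}
\end{equation}

For $Z=C,D,F$ let $\bar h_u^Z(t)=n^{-1}\E\sum_jh_u^Z(\N_t^{\mathcal Q}\psi_X,q_j)$. These functions are nonincreasing in $t$ and bounded by $V=2N+1$. Put $m=\bar h_{1/2}^D$ and $w=\bar h_{1/2}^F$. Fix $0<u_0<\frac14$ and an integer $K\ge1$. For $u_0\le u\le\frac14$ and $T/2\le t\le T$, Lemmas~\ref{lem:mono} and~\ref{lem:copies} give
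\[
\bar h_u^D(t)-\bar h_u^C(t)\ge\frac{w(T)}4-\big[m(T/2)-m(KT)\big]-\frac V{2u_0K}.
\]
Express the left side of \eqref{eq:budget} by \eqref{eq:db}. The integrand is nonnegative and symmetric under $u\mapsto1-u$. Keeping only the range above and its mirror image yields
\[
\frac{w(T)}4\le\frac{\beta+4\delta/T}{\log(1/(4u_0))}+m(T/2)-m(KT)+\frac V{2u_0K}.
\]

Fix $t_0>0$ and an integer $k\ge1$, and consider $T_i=t_0(2K)^{-i}$ for $i=1,\dots,k$. The intervals $[T_i/2,KT_i]$ have disjoint interiors, so $m$ drops by at most $V/k$ on one of them. Since $w(t_0)\le w(T_i)$,
\[
\frac{w(t_0)}4\le\frac{\beta+4\delta(2K)^k/t_0}{\log(1/(4u_0))}+\frac Vk+\frac V{2u_0K}.
\]
Let $\delta\to0$ along the sequence, then $k,K\to\infty$, and then $u_0\to0$. We conclude that $w(t)\to0$ for each $t>0$. The same holds for the function $\tilde w$ defined with the $p_j$ in place of the $q_j$.

Finally, by monotonicity and \eqref{eq:cl}, $h_u^F(\N_t\psi_X,q_j)$ is at most the geometric mean of $h_{1/2}^F(\N_t^{\mathcal Q}\psi_X,q_j)$ and $u(1-u)/t$. The same is true for $p_j$. By \eqref{eq:db} and Cauchy--Schwarz, the left side of \eqref{eq:blind} is at most
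\[
\frac{\pi n}2\int_0^M\frac{\sqrt{w(t)}+\sqrt{\tilde w(t)}}{\sqrt t}\,dt .
\]
This is $o(n)$ by dominated convergence.
\end{IEEEproof}

The next lemma removes the noise between Alice and $D$.

\begin{lemma}\label{lem:thermal}
Suppose that a sequence of pure states $\sigma$ and ensembles for Alice, with mean photon number at most $n\bar n_A$, has $I(X;C)=nR^*-o(n)$. Then for the same states $\sigma$ there are pure-state ensembles on $D$ that satisfy the hypothesis of Lemma~\ref{lem:blind} with $N=N_1$.
\end{lemma}
\begin{IEEEproof}
If $N_0=0$, then $R^*=g(N_1)$. Decompose the states of $D$ into pure states, which can only increase $I(X;C)$. If $N_0>0$, Appendix~\ref{app:thermal} shows that Gaussian-distributed coherent states on $D$ suffice.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}(ii) and (iii)]
The ``if'' part of (ii) follows from (i). For the rest, suppose that a sequence of codes has vanishing error and $R_A\to R^*$. The finite budget $\bar n_B$ may vary along the sequence.

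Decompose Bob's codewords into pure states, taking Gaussian ones if the codewords are mixtures of Gaussian states. Reveal the pure state to Charlie. By Fano's inequality, $nR^*-I(X;C)$ has average $o(n)$ over these states, and by \eqref{eq:outer} it is nonnegative. Markov's inequality then provides a pure $\sigma$ with mean photon number at most $3n\bar n_B$ and $I(X;C)=nR^*-o(n)$. By Lemmas~\ref{lem:thermal} and~\ref{lem:blind}, there are pure-state ensembles $\psi_X$ on $D$, with averages $\rho$ of mean photon number at most $nN_1$, that satisfy \eqref{eq:blind} and
\begin{equation}
S(\Phi\rho)-\E S(\Psi\psi_X)=ng(N_1)-o(n). \label{eq:rate}
\end{equation}

\emph{Part (ii).} Apply to $C$ the quantum-limited attenuator or amplifier of gain $\lambda/\mu$. Its output is $\sqrt\lambda\,\hat b-\sqrt\mu\,\hat d'$, where
\[
\hat d'=-\frac\lambda\mu\,\hat d-\sqrt{\frac{|1-\lambda/\mu|}{\mu}}\;\hat v .
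\]
Here $\hat v$ is a vacuum annihilation operator for the attenuator, and a vacuum creation operator for the amplifier. In both cases
\[
[\hat d',\hat d'^\dagger]=(\lambda^2+\mu-\lambda)/\mu^2=1 .
\]
So the modes $\hat d'$ are in a physical state $\rho'$ that is independent of $B$. It has at most $N'$ photons per mode, where $N'$ depends only on $\mu$ and $N_1$. The output is $\Psi\rho'$, and (F2) gives
\[
S(\Phi\rho)\le S(\Psi\rho')+n\Theta .
\]

The channel $\N_1$ is heterodyne detection followed by preparation of the observed coherent state. Hence $\N_{M+1}\omega$ is a mixture of displaced copies of $\tau_M$ for every $\omega$. Concavity, \eqref{eq:ff} and (F1) give
\begin{align*}
S(\Psi\N_{M+1}\psi_X)&\ge S(\Psi\tau_M),\\
S(\Psi\rho')\le S(\Psi\N_{M+1}\rho')&\le S(\Psi\tau_M)+n\big[g(M+1+N')-g(M)\big].
\end{align*}
Combining these bounds with \eqref{eq:blind} and \eqref{eq:rate}, we get
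\[
g(N_1)\le\Theta+g(M+1+N')-g(M).
\]
Letting $M\to\infty$ gives $g(N_1)\le\Theta$.

\emph{Part (iii).} Suppose that $\sigma$ is Gaussian, or that $\bar n_B$ is fixed. After a passive transformation, the quadratures $q_1,\dots,q_n$ of $\sigma$ then have total variance at most $nv$ for a constant $v$. In the first case $v=\frac12$, by the Bloch--Messiah decomposition. In the second, $v=6\bar n_B+1$.

Measure the corresponding quadratures of $F$. The noise $\N_1$ adds to the outcomes independent Gaussians of variance $\mu$. Without it, their total variance given $X$ is on average at most $n[\lambda v+\mu(2N_1+1)]$. The left side of \eqref{eq:blind} is the Holevo information of $F$ about the noise, given $X$. Gaussian interference is the worst for a Gaussian signal, so by Jensen's inequality this information is, for $M=1$, at least
\[
\frac n2\log\Big(1+\frac\mu{\lambda v+\mu(2N_1+1)}\Big).
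\]
This contradicts \eqref{eq:blind}.
\end{IEEEproof}

\subsection{The Size of the Non-Gaussian Advantage}

The gap in Theorem~\ref{thm:main}(iii) can be made explicit when $\lambda$ is small.

\begin{corollary}\label{cor:gauss}
For all channel parameters, $C_A^{\rm G}\le2\log(1+N_1)+g(\lambda/\mu)$. In particular, for $\eta_2=1$, $\eta_1=\bar n_A^2$ and $\bar n_A\to0$,
\[
C_A^\infty/C_A^{\rm G}\ge\big(\tfrac12-o(1)\big)\log(1/\bar n_A).
\]
\end{corollary}
\begin{IEEEproof}
It suffices to bound $I(X;C)$ for $\sigma=U|0\rangle$, with $U$ a Gaussian unitary that has no displacement part. Since $U\otimes U$ commutes with the beamsplitter, $\Phi$ is pure loss of transmissivity $\lambda$, conjugated by $U$.

Replace the vacuum by $\tau_{\lambda/\mu}$, regarded as a mixture of coherent states. By the chain rule, this lowers $I(X;C)$ by at most $ng(\lambda/\mu)$. The new channel adds $\lambda$ noise photons after the loss. It can therefore be simulated from heterodyne detection performed after $U^\dagger$.

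By the Bloch--Messiah decomposition, that measurement amounts to passive optics with $n$ vacuum ancillas, followed by homodyne detection of $2n$ modes. These modes carry at most $nN_1$ photons on average. Let $Q$ be the outcome and $P$ the outcome for the conjugate quadratures. As in \cite{hall}, the entropic uncertainty relation $h(Q|X)+h(P|X)\ge2n\log(\pi e)$ for differential entropies \cite{bbm} gives
\[
I(X;Q)\le h(Q)+h(P)-2n\log(\pi e)\le2n\log(1+N_1).
\]
In the stated limit, $C_A^{\rm G}\le(2+o(1))\bar n_A$, while $C_A^\infty=g(\bar n_A)$ by Theorem~\ref{thm:main}(ii).
\end{IEEEproof}

For example, $\eta_2=1$, $\eta_1=10^{-4}$ and $\bar n_A=0.01$ give $C_A^\infty>0.056$ and $C_A^{\rm G}<0.021$ nats per mode.

\subsection{Asymptotics of Small Photon Numbers}

Bob does not need a large average power when Alice's is much smaller still.

\begin{corollary}\label{cor:low}
Suppose that $N_0>0$ and $g(N_0)<\Theta$. If $\bar n_A\to0$ and $\bar n_B/\bar n_A\to\infty$, where $\bar n_B$ may also tend to zero, then
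\[
C_A(\bar n_A,\bar n_B)/\bar n_A\to\kappa\log(1+1/N_0).
\]
\end{corollary}
\begin{IEEEproof}
Concavity gives $R^*\le\kappa\bar n_Ag'(N_0)$, which is the upper bound. For the lower bound, fix $x>0$ with $g(\kappa x+N_0)\le\Theta$. Let both senders use the same fraction $\bar n_A/x$ of the modes and leave the rest empty. In those modes Alice has $x$ photons per mode, and Bob has $x\bar n_B/\bar n_A\to\infty$. By Theorem~\ref{thm:main}(i), Alice's rate per photon tends to $[g(\kappa x+N_0)-g(N_0)]/x$. Let $x\to0$.
\end{IEEEproof}

Coherent states at both senders give the strictly smaller value $\lambda\kappa\log(1+1/(\lambda N_0))$. The channel with $\eta_1=0.25$, $\eta_2=0.9$ and $\bar n_T=1$ studied in \cite{ab} has $g(N_0)\approx0.713$ and $\Theta\approx0.731$. Corollary~\ref{cor:low} applies to it, and the gain is a factor of about $1.86$. The proof of low-power optimality of coherent states in \cite[Lemma~2]{ab} compares single-mode Gaussian encodings used identically in every mode. Its conclusion therefore does not extend to the unrestricted capacity.

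\section{Discussion and Conclusion}\label{sec:disc}

Theorem~\ref{thm:main} decides, for every two-sender thermal-noise lossy bosonic MAC, whether the individual-rate outer bound can be approached. The threshold has a simple meaning. By \eqref{eq:asym}, $\Theta-g(N_1)$ is the high-power coherent information of thermal inputs from Bob to Charlie, with Alice treated as thermal noise. The bound can be approached exactly when this quantity is nonnegative.

Several questions remain. When $g(N_1)>\Theta$ we prove that $C_A^\infty<R^*$, but we do not find $C_A^\infty$. The full capacity region at finite $\bar n_B$ is also undetermined. Bob's state comes from a random construction, and it would be useful to have explicit states and receivers. Finally, Corollary~\ref{cor:low} suggests that a strong second user could increase covert throughput, a setting that we have not analyzed.

\appendix

\subsection{Proof of the de Bruijn Identity \eqref{eq:db}}\label{app:db}

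Let $\omega_{t,\theta}$ be the average of $\omega^z$ over a Gaussian $z$ with mean $\theta$ and covariance $tI$, and put $\omega_t=\omega_{t,0}$. Fix $t>0$. Data processing bounds the relative entropy $D(\omega_{t',\theta}\|\omega_t)$ by that of the two Gaussian densities. Hence
\[
-\tr\omega_{t',\theta}\log\omega_t=S(\omega_{t'})+D(\omega_{t',\theta}\|\omega_t)
\]
is finite for all $t'>0$ and all $\theta$. It is a Gaussian convolution of the nonnegative function $z\mapsto-\tr\omega^z\log\omega_t$, so it is smooth and solves the heat equation in $(t',\theta)$. Since $D(\omega_{t'}\|\omega_t)=O((t'-t)^2)$, we obtain
\[
\frac d{dt}S(\omega_t)=\frac12\sum_{r\in\mathcal R}\frac{\partial^2}{\partial\theta^2}
D\big(e^{-i\theta r}\omega_te^{i\theta r}\,\big\|\,\omega_t\big)\Big|_{\theta=0}.
\]

Put $U=e^{-i\theta r}$ and work in the eigenbasis of $\omega_t$. Adding the relative entropies at $\theta$ and $-\theta$ shows that the second derivative is the limit of
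\[
\theta^{-2}\sum_{a,b}|U_{ab}|^2(\pi_a-\pi_b)\log(\pi_a/\pi_b).
\]
Fix $\Lambda>1$. The terms with $\Lambda^{-1}\le\pi_a/\pi_b\le\Lambda$ converge to the same sum with $r_{ab}$ in place of $U_{ab}/\theta$, because $\theta^{-1}(U-I)\sqrt{\omega_t}\to-ir\sqrt{\omega_t}$ in Hilbert--Schmidt norm.

For the other terms, joint convexity of $(\rho,\omega)\mapsto\tr\rho^2\omega^{-1}$ gives
\[
\sum_{a,b}|U_{ab}|^2(\pi_a-\pi_b)^2/\pi_a\le e^{\theta^2/t}-1,
\]
and likewise with $\pi_b$ in the denominator. In particular, $U_{ab}$ and $r_{ab}$ vanish when exactly one of $\pi_a,\pi_b$ is zero. These terms thus contribute at most $2t^{-1}(\log\Lambda)/(\Lambda-1)$ as $\theta\to0$. Letting $\Lambda\to\infty$, the second derivative equals
\[
\sum_{a,b}|r_{ab}|^2(\pi_a-\pi_b)\log(\pi_a/\pi_b)=\int_0^1\frac{h_u(\omega_t,r)}{u(1-u)}\,du .
\]
This is at most $1/t$ by \eqref{eq:cl}. Integrating, and using continuity of the entropy at $t=0$ under bounded energy, proves \eqref{eq:db}.

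\subsection{Proof of Lemma~\ref{lem:thermal} for $N_0>0$}\label{app:thermal}

Here $\kappa<1$. Let Alice's states $\psi_x$ produce the states $\rho_x$ on $D$, with average $\rho$. Write $I(X;C)=n(R^*-\delta)$. By \eqref{eq:outer} and (F1),
\begin{equation}
S(\rho)\ge n(g(N_1)-\delta),\qquad \E\Delta_X\le n\delta,
\quad\text{where }\Delta_x=S(\rho_x)-ng(N_0). \label{eq:tight}
\end{equation}
Fix an integer $K$. The first two steps use heterodyne detection with feed-forward, as in the amplifier of \cite{josse}. Each channel identity in them is checked on coherent inputs, which determine a channel.

\subsubsection{Replacing the individual states by $\tau_{N_0}$}
Let $\mathcal A_{s,N}$ be pure loss of amplitude transmissivity $s$ followed by $\N_N$, so that $\rho_x=\mathcal A_{\sqrt\kappa,N_0}\psi_x$. Pass $\psi_x$ through a beamsplitter of transmissivity $\kappa$ with a vacuum ancilla, and heterodyne the reflected light. Call the outcome $Y$ and the conditional transmitted state $\omega_Y$.

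For $0\le s\le\sqrt\kappa$, the ensemble $\mathcal A_{s/\sqrt\kappa,N_0}\omega_Y$ has average $\mathcal A_{s,N_0}\psi_x$. It is obtained from the ensemble $\N_{N_0}\omega_Y$ by a thermal attenuator. By data processing and (F1), its Holevo information is at most $\Delta_x$.

For a coherent input $\alpha$, the outcome is $Y=\sqrt{1-\kappa}\,\alpha+z$, with $z$ standard complex Gaussian. Displacing the ensemble by $kY$ therefore changes its average to $\mathcal A_{s',N_0+k^2}\psi_x$, where $s'=s+k\sqrt{1-\kappa}$. By \eqref{eq:db} and \eqref{eq:cl}, the extra noise $k^2$ raises the output entropy by at most $nk^2/N_0$. So \eqref{eq:ff} gives
\[
S(\Phi\mathcal A_{s,N_0}\psi_x)\le S(\Phi\mathcal A_{s',N_0}\psi_x)+nk^2/N_0+\Delta_x .
\]
Go from $s=0$ to $s=\sqrt\kappa$ in $K$ equal steps, and average over $x$. This yields
\begin{equation}
S(\Phi\tau_{N_0})\le\E S(\Phi\rho_X)+Kn\delta+\frac{n\kappa}{(1-\kappa)N_0K}. \label{eq:step1}
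\end{equation}

\subsubsection{Replacing the average state by $\tau_{N_1}$}
Mix $\rho$ with modes $\hat v$ in the state $\tau_{N_1}$. Let $\rho^\varphi$ be the state of the port $\hat d\cos\varphi+\hat v\sin\varphi$. Heterodyne the other port, $\hat d\sin\varphi-\hat v\cos\varphi$, and call the outcome $Y$.

Each port has at most $N_1$ photons per mode, and their joint entropy is at least $n(2g(N_1)-\delta)$ by \eqref{eq:tight}. The entropy of the first port conditioned on the second is thus at least $n(g(N_1)-\delta)$. Measuring the second port cannot lower it, so
\[
\E S(\rho_Y^\varphi)\ge n(g(N_1)-\delta).
\]

Now displace $\rho_Y^\varphi$ by $kY$, and define $\varphi'$ by $\cos\varphi'=\cos\varphi+k\sin\varphi$. A coherent input has its amplitude multiplied by $\cos\varphi'$ and acquires Gaussian noise of power
\[
(\sin\varphi-k\cos\varphi)^2N_1+k^2=N_1\sin^2\varphi'+k^2(N_1+1).
\]
The new average is therefore $\rho''=\N_{k^2(N_1+1)}\rho^{\varphi'}$. Apply \eqref{eq:ff} with $\omega=\rho''$ and $\omega'=\rho^\varphi$, and use (F1):
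\[
S(\Phi\rho^{\varphi'})\le S(\Phi\rho'')\le S(\Phi\rho^\varphi)+n\big[g'(N_1)(N_1+1)k^2+\delta\big].
\]
Go from $\varphi=\pi/2$ to $\varphi=0$ in $K$ equal steps. Each step has $0\le k\le\pi/(2K)$, so
\begin{equation}
S(\Phi\rho)\le S(\Phi\tau_{N_1})+Kn\delta+\frac{\pi^2g'(N_1)(N_1+1)\,n}{4K}. \label{eq:step2}
\end{equation}
Combine \eqref{eq:step1} and \eqref{eq:step2}, letting $\delta\to0$ and then $K\to\infty$. We obtain
\begin{equation}
S(\Phi\tau_{N_1})-S(\Phi\tau_{N_0})=nR^*-o(n). \label{eq:coh}
\end{equation}

\subsubsection{Extending from $N_0$ down to the vacuum}
Let $\ell_u(t)\ge0$ be the sum of $h_u^D-h_u^C$ over the $2n$ quadratures, evaluated at $\tau_t$. By \eqref{eq:db},
\begin{equation}
ng(N_1)-\big[S(\Phi\tau_{N_1})-S(\Phi\tau_0)\big]=\frac12\int_0^{N_1}\!\!\int_0^1\ell_u(t)\,\frac{du\,dt}{u(1-u)} . \label{eq:loss}
\end{equation}
By \eqref{eq:coh}, the range $N_0\le t\le N_1$ contributes $o(n)$. We show that the rest does too.

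Let $\Omega$ purify $\tau_t\otimes\sigma$, and define
\[
e(t)=\sum_j\inf_{L\text{ on }C}\big\{\|(L-\hat d_j)\Omega\|^2+\|(L-\hat d_j)^\dagger\Omega\|^2\big\}.
\]
This function is nondecreasing. Indeed, for $t'<t$ the state $\tau_t$ is a mixture of displaced copies of $\tau_{t'}$. On each copy, the displacement can be absorbed by conjugating $L$ with a displacement of $C$ and subtracting a scalar.

For $r=q_j$ put
\[
L_r=\frac{u(1-u)}{\sqrt2}\Big(\frac{\hat d_j^\dagger}{t+u}-\frac{\hat d_j}{t+1-u}\Big),
\]
and for $r=p_j$ replace $\hat d_j$ by $-i\hat d_j$. The relation $(t+1)\hat d_j\tau_t=t\,\tau_t\hat d_j$ gives $[r,\tau_t]=L_r\tau_t/(1-u)+\tau_tL_r/u$. Completing the square in \eqref{eq:sup} then gives
\[
h_u^D-h_u^C=\inf_{L\text{ on }C}\Big\{\frac{\|(L-L_r)\Omega\|^2}{1-u}+\frac{\|(L-L_r)^\dagger\Omega\|^2}{u}\Big\}.
\]

Each $L_r$ is a linear combination of $\hat d_j$ and $\hat d_j^\dagger$. Conversely, $L_r-L_r^\dagger$ is a nonzero multiple of $p_j$ when $r=q_j$, and of $q_j$ when $r=p_j$. The bounded operators on $C$ form a linear space closed under adjoints. The triangle inequality therefore gives
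\[
c_1(t,u)\,e(t)\le\ell_u(t)\le c_2(t,u)\,e(t),
\]
where $c_1,c_2$ are positive and continuous on $(0,\infty)\times(0,1)$ and do not depend on $n$ or $\sigma$.

The range $N_0\le t\le N_1$, $\frac14\le u\le\frac34$ of \eqref{eq:loss} now shows that $e(N_0)=o(n)$. Hence $\ell_u(t)=o(n)$ for each $u$ and each $0<t\le N_0$. The function $\ell_u(t)/n$ is dominated by $n^{-1}\sum_rh_u^D(\tau_t,r)$, which does not depend on $n$ and is integrable by \eqref{eq:db}. By dominated convergence, \eqref{eq:loss} is $o(n)$.

Finally, $S(\Phi\tau_{N_1})-S(\Phi\tau_0)$ is the Holevo information of Gaussian-distributed coherent states on $D$ with $N_1$ photons per mode. This proves the lemma.

\end{document}
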